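\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The least ruin penalty for equilibrium dividend strategies with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dividends are paid at a bounded rate from a Brownian surplus with drift $\mu>0$ and volatility $\sigma$. They are discounted at rate $\delta$, and a penalty for ruin is discounted at rate $\beta$. Strini and Thonhauser found a threshold equilibrium for this time-inconsistent problem and tuned the penalty to meet a constraint on the Laplace transform of the ruin time. We ask how small the penalty can be if equilibria may depend on the whole past of the surplus. Suppose that the maximal dividend rate exceeds $\mu$ and that the constraint level lies strictly between the ruin probability without dividends and one. Then the least penalty is asymptotic to a constant times $1/\beta$ as $\beta\to0$. We identify the constant by a lower bound for all such equilibria and a matching construction. It is always smaller than the constant of the threshold equilibrium. For small $\delta$ it is of order $e^{-\mu^2/(\sigma^2\delta)}$ instead of order $\delta$. For $\beta=0$ ruin is certain in every such equilibrium, whatever the penalty.
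\end{abstract}

\section{Introduction}
Maximizing dividends often makes ruin certain. \citet{Hipp2003} therefore imposed a constraint on the ruin probability, see also \citet{Hipp2018}. \citet{TA} rewarded a late ruin time, and \citet{HJ} used such a reward as the Lagrange term of a constraint. \citet{ST} gave the Lagrange term its own discount rate $\beta$, so that the ruin probability appears as $\beta\to0$. Their problem is time-inconsistent. They constructed an equilibrium of threshold type in the sense of \citet{BKM}, and chose the multiplier so that the constraint holds at the initial surplus.

The multiplier is the penalty which makes a succession of managements respect the constraint. If the maximal dividend rate $L$ exceeds the drift $\mu$, it explodes as $\beta\to0$, and at $\beta=0$ the threshold equilibrium ignores the penalty. Strini and Thonhauser connect this with their restriction to Markovian controls. We determine how much is gained by allowing controls to depend on the past of the surplus.

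Let the coefficients be constant, let $L>\mu>0$, and let the constraint level $\alpha$ lie in $(\psi,1)$, where $\psi$ is the ruin probability without dividends. We prove that, as $\beta\to0$, the least penalty for which some equilibrium meets the constraint is asymptotic to
\[
\frac{1-\psi}{\alpha-\psi}\cdot\frac{k_*}{\beta}.
\]
The constant $k_*>0$ is determined by a first-order differential inequality. The threshold equilibrium obeys the same law with an explicit constant $k_T$, and $k_*<k_T$ for all parameters. As $\delta\to0$,
\[
k_T\sim\frac{\sigma^2\delta}{2\mu},\qquad
k_*\sim\mu\Big(1-\frac{\mu}{L}\Big)\exp\Big(\frac{\mu}{L}-2-\frac{\mu^2}{\sigma^2\delta}\Big).
\]
So the order $1/\beta$ cannot be improved, while the constant can be improved by an exponentially large factor.

To our knowledge, the threshold equilibrium is the only one previously known for this problem. Related equilibria under non-exponential discounting were obtained by \citet{ZWW} and recently by \citet{CGLL}. In \citet{DGLL} the equilibrium depends on the running minimum of the surplus, which there is a state variable of the model. Here the past enters neither the dynamics nor the reward. \citet{HP} characterize non-Markovian equilibria on a finite horizon by backward equations, and our verification theorem is an elementary counterpart of their result.

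Several ideas come from game theory. Continuation values serve as state variables in \citet{APS} and \citet{San}. Examining them one direction at a time goes back to \citet{FL}. \citet{DS} deter the diversion of cash by letting a continuation value move one for one with the cash flow. \citet{BRY} study history-dependent self-punishment of a time-inconsistent saver.

\subsection{Specification of the model}
Measuring money in units of $\sigma$, we take $\sigma=1$. Unless stated otherwise,
\[
L>\mu>0,\qquad m=L-\mu,\qquad \delta>0,\qquad \beta>0 .
\]
The surplus $X$ is the coordinate process on the continuous paths starting at $x>0$, with natural filtration $(\mathcal F_t)$. A \emph{control} is a progressively measurable process $l$ with values in $[0,L]$. It determines a unique law $\PP^l$ under which
\[
dX_t=(\mu-l_t)\,dt+dW_t
\]
for a Brownian motion $W$. These laws are equivalent on each $\mathcal F_t$, and every $\PP^l$-martingale is a stochastic integral with respect to $W$. Let $\tau$ be the hitting time of zero and write $\E_t^l$ for expectation given $\mathcal F_t$. The constraint is
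\begin{equation}\label{constraint}
R(l):=\E^l[e^{-\beta\tau}]\le\alpha .
\end{equation}
For a penalty $K\ge0$ and $t\le\tau$ we set
\[
U_t=\E^l_t\Big[\int_t^\tau e^{-\delta(t'-t)}l_{t'}\,dt'\Big],\qquad
P_t=K\,\E_t^l[e^{-\beta(\tau-t)}],\qquad J_t(l)=U_t-P_t .
\]
Up to an additive constant, $J$ is the reward of \citet{ST} with $\lambda=-K$. For $\beta=0$ we read $e^{-\beta(\tau-t)}$ as $1_{\{\tau<\infty\}}$. By martingale representation there are processes $Z,Q$, set to zero after $\tau$, such that before ruin
\begin{equation}\label{UP}
dU=(\delta U-l)\,dt+Z\,dW,\qquad dP=\beta P\,dt-Q\,dW .
\end{equation}
We write $\psi=e^{-2\mu x}$ and
\[
p=\sqrt{\mu^2+2\delta}-\mu,\qquad q=\sqrt{m^2+2\delta}-m,\qquad k_T=m\,\frac{p+q}{2L+p+q}.
\]
Thus $\delta/p=\mu+p/2$ and $\delta/q=m+q/2$. Replacing $\delta$ by $\beta$ defines $p_\beta\sim\beta/\mu$ and $q_\beta\sim\beta/m$. A positive number divided by zero is read as $\infty$.

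\subsection{The threshold equilibrium}
Let $w(\xi,b)$ be the value of $\E[e^{-\beta\tau}]$ for initial surplus $\xi$ and control $L1_{\{X\ge b\}}$. We use the following facts from \citet[Sections 4 and 5]{ST}. The function $w(\cdot,b)$ is decreasing with $w(0,b)=1$. On $[0,b]$ it is a linear combination of $e^{p_\beta\xi}$ and $e^{-(2\mu+p_\beta)\xi}$. Above $b$ it equals $w(b,b)e^{-q_\beta(\xi-b)}$, where
\begin{equation}\label{wbb}
w(b,b)=\frac{2(\mu+p_\beta)}{(2\mu+p_\beta-q_\beta)e^{-p_\beta b}+(p_\beta+q_\beta)e^{(2\mu+p_\beta)b}} .
\end{equation}
The equilibrium threshold $b^*$ satisfies
\begin{equation}\label{bstar}
N_1(b^*)+Kq_\beta\,w(b^*,b^*)\le1,\quad\text{with equality if }b^*>0 .
\end{equation}
Here $N_1$ is continuous, does not depend on $\beta$ or $K$, and decreases strictly to $Lpq/(\delta(p+q))=1-k_T/m$. In this equilibrium $U=f^*(X)$ and $P=\pi^*(X)$ for $C^1$ functions $f^*$ and $\pi^*=Kw(\cdot,b^*)$. The derivative of $f^*-\pi^*$ is at least one below $b^*$ and at most one above $b^*$.

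\begin{lemma}\label{lem:thr}
Let $\beta\to0$ and $\beta K\to k\in[0,\infty)$. Then
\[
w(b^*,b^*)\to1\wedge\frac{k_T}{k},\qquad w(x,b^*)\to\psi+(1-\psi)\Big(1\wedge\frac{k_T}{k}\Big).
\]
If $k<k_T$, then $b^*$ stays bounded.
\end{lemma}
\begin{proof}
We argue along subsequences. If $b^*$ has a finite limit, both quantities tend to one by \eqref{wbb}, and \eqref{bstar} gives $k<k_T$. If $b^*\to\infty$, then \eqref{bstar} gives $k\ge k_T$ and $w(b^*,b^*)\to k_T/k$. By \eqref{wbb} we then have $b^*=O(\ln(1/\beta))$, so $p_\beta b^*\to0$. The second limit follows from the form of $w(\cdot,b^*)$ on $[0,b^*]$.
\end{proof}

\section{Equilibrium controls with memory}
Given controls $\hat l,l$ and $t\ge0$, $h>0$, let $l_h$ equal $l$ on $[t,t+h)$ and $\hat l$ at all other times.

\begin{definition}\label{def:eq}
A control $\hat l$ is an \emph{equilibrium with memory}, or briefly an equilibrium, if for every control $l$ and every $t\ge0$
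\begin{equation}\label{eqdef}
h^{-1}\big(J_t(l_h)-J_t(\hat l)\big)^+1_{\{t<\tau\}}\to0\quad\text{in probability as }h\downarrow0 .
\end{equation}
\end{definition}

\begin{remark}
As with feedback controls, a deviation affects later decisions only through the surplus. Rules which react to the dividends actually paid are not considered. By part (b) of the next theorem and the Markov property, the definition includes every feedback equilibrium $\hat l(t,X_t)$ in the sense of \citet{ST}.
\end{remark}

\section{Verification Theorem}
\begin{theorem}\label{thm:ver}
Let $\beta\ge0$ and $L>0$, and let $Z,Q$ belong to the control $\hat l$. The following are equivalent.
\begin{itemize}
\item[(a)] $\hat l$ is an equilibrium.
\item[(b)] \eqref{eqdef} holds for all $t$ and the two constant controls $l=0$ and $l=L$.
\item[(c)] Before ruin, $dt\otimes d\PP^{\hat l}$-almost everywhere,
\begin{equation}\label{IC}
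\hat l<L\ \Rightarrow\ Z+Q\ge1,\qquad \hat l>0\ \Rightarrow\ Z+Q\le1 .
\end{equation}
\item[(d)] There is a constant $C$ such that $J_t(l_h)-J_t(\hat l)\le Ch^{3/2}$ a.s.\ on $\{t<\tau\}$, for all $l$, $t$ and $h\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $U,P$ belong to $\hat l$ and put $T=(t+h)\wedge\tau$. Passing to $\PP^{l_h}$ adds the bounded drift $\hat l-l$ to $W$ on $[t,t+h]$ and does not change conditional expectations given $\mathcal F_{t+h}$. It\^o's formula for the bounded process $U^2+P^2$ and localization give $\E_t^{l_h}\int_t^T(Z^2+Q^2)\,dt'\le C(1+h)$. Applying it to the discounted processes $U$ and $P$, we obtain for every $h>0$
\begin{equation}\label{gain}
J_t(l_h)-J_t(\hat l)=\E_t^{l_h}\int_t^T(l-\hat l)\big[e^{-\delta(t'-t)}(1-Z)-e^{-\beta(t'-t)}Q\big]\,dt' .
\end{equation}
Under (c) the integrand is at most $L|\delta-\beta|h|Q|$, and the Cauchy--Schwarz inequality gives (d). Clearly (d) implies (a), and (a) implies (b).

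Assume (b). Almost every $t$ is a Lebesgue point of the $L^2(\PP^{\hat l})$-valued functions $(l-\hat l_t)(1-Z_t)1_{\{t<\tau\}}$ and $(l-\hat l_t)Q_t$. The density of $\PP^{l_h}$ with respect to $\PP^{\hat l}$ tends to one in $L^2$. For such $t$, \eqref{gain} divided by $h$ therefore converges in $L^1$ on $\{t<\tau\}$ to $(l-\hat l_t)(1-Z_t-Q_t)$. This limit is nonpositive for $l=0$ and $l=L$, which is (c).
\end{proof}

A first consequence is that only a limited amount of dividends is ever withheld.

\begin{lemma}\label{lem:budget}
Let $\beta\ge0$ and $L>0$. Every equilibrium $l$ satisfies $\E^l\int_0^\tau(L-l_t)\,dt\le C(1+K^2)$, where $C$ depends only on $L$ and $\delta$.
\end{lemma}
\begin{proof}
It\^o's formula for $P^2$ gives $\E^l\int_0^\tau Q^2dt\le K^2$. By \eqref{IC} we have $L-l\le2L(Z^2+Q^2)$. Since $0\le\delta U\le L$, the drift of the bounded process $e^{-8LU}$ is
\[
e^{-8LU}\big[8L(l-\delta U)+32L^2Z^2\big]\ge 8Le^{-8L^2/\delta}(L-l)-32L^2Q^2 .
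\]
Localize and take expectations.
\end{proof}

\section{A lower bound for all equilibria}
The product $k=\beta K$ is the reward per unit of time for staying solvent. The following definition describes the rates which turn out to be too small.

\begin{definition}\label{def:k}
A number $k>0$ is \emph{insufficient} if there are $\theta>0$ and a nondecreasing Lipschitz function $z:[0,L/\delta]\to(0,1]$ such that, with $\phi(u)=k+\theta(\mu+k-\delta u)$,
\begin{align}
\phi(u)&\le(L-\delta u)\big(1/z(u)-1\big)&&\text{for all }u,\label{B1}\\
z'(u)&\ge2\phi(u)+2\delta u\big(1/z(u)-1\big)&&\text{for almost all }u.\label{B2}
\end{align}
The \emph{critical rate} $k_*$ is the supremum of the insufficient numbers.
\end{definition}

Any positive number below an insufficient one is insufficient, with the same $\theta$ and $z$. Taking $u=L/\delta$ in \eqref{B1} shows that $k<m$.

Given $\theta>0$ and a positive function $z$, put $s=\theta/(1+\theta)$ and let $g$ be a primitive of $(1-s)/z-1$. Define
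\begin{equation}\label{H}
\begin{split}
\mathcal H_k(u,l,Z)&:=k+s(\mu-l)+g'(u)(\delta u-l)+\tfrac12g''(u)Z^2\\
&\phantom{:}=(1-s)\big[\phi+(1/z-1)(\delta u-l)-\tfrac12z'Z^2/z^2\big].
\end{split}
\end{equation}
Then \eqref{B1} reads $\mathcal H_k(u,L,0)\le0$ and \eqref{B2} reads $\mathcal H_k(u,0,z(u))\le0$. Moreover,
\begin{equation}\label{nu}
Z+Q-1=(1-s)(Z/z-1)+\nu,\qquad\text{where }\nu=Q-s-g'Z .
\end{equation}

\begin{theorem}\label{thm:lower}
If $k_1$ is insufficient, there is a constant $C$, independent of $\beta$, $K$ and $x$, such that every equilibrium satisfies
\begin{equation}\label{floor}
P_t\ge K\wedge\frac{k_1}{\beta}-X_t-C,\qquad t\le\tau .
\end{equation}
If $\beta\to0$ and $\beta K\to k\in[0,\infty)$, then any corresponding equilibria $l$ satisfy
\begin{equation}\label{lower}
\liminf R(l)\ge\psi+(1-\psi)\Big(1\wedge\frac{k_*}{k}\Big).
\end{equation}
\end{theorem}
\begin{proof}
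For \eqref{floor} we may assume $K>0$ and, after lowering $k_1$, that $k_1\le\beta K$. Normalize $\min g=0$ and set
\[
N=k_1/\beta-P-sX-g(U).
\]
Then $N\le k_1/\beta$, and $N_\tau\le0$ on $\{\tau<\infty\}$. Since $g'$ is Lipschitz, It\^o's formula holds with any bounded Borel version of $g''$. We choose one for which \eqref{B2} and $z'\ge0$ hold everywhere. By \eqref{UP},
\[
dN=\big[k_1-\beta P-\mathcal H_{k_1}(U,l,Z)\big]dt+\nu\,dW .
\]
If $l=L$, then $\mathcal H_{k_1}(U,L,Z)\le\mathcal H_{k_1}(U,L,0)\le0$. If $l<L$, then \eqref{IC} and \eqref{nu} give $(1-s)(1-Z/z)\le\nu$. Using $1-Z^2/z^2\le2(1-Z/z)$ we get
\[
\mathcal H_{k_1}(U,l,Z)\le\mathcal H_{k_1}(U,l,z)+z'\nu\le C_1|\nu|,\qquad C_1=\sup z',
\]
because $\mathcal H_{k_1}(U,l,z)$ is affine in $l$ and nonpositive at $l=0$ and $l=L$. Also $k_1-\beta P\ge\beta N$. So the drift of $N$ is at least $\beta N-C_1|\nu|$.

On $[0,T]$ change the measure so that $W-C_1\int\operatorname{sgn}(\nu)\,dt$ is a Brownian motion. Then $e^{-\beta(t\wedge\tau)}N_{t\wedge\tau}$ is a local submartingale bounded from above, hence a submartingale. It follows that $N_t\le e^{-\beta(T-t)}k_1/\beta$ on $\{t<\tau\}$. Letting $T\to\infty$ proves \eqref{floor} with $C=\max g$.

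For \eqref{lower} we argue along subsequences. If $K$ is bounded, Lemma \ref{lem:budget} and $X_{t\wedge\tau}\ge0$ give $m\E^l\tau\le x+C(1+K^2)$, so $R(l)\to1$. Let $K\to\infty$, fix $B>x$, and let $T$ be the exit time from $(0,B)$. Its mean is bounded uniformly over all controls. As $e^{-2\mu X}$ is a submartingale up to $T$, we have $\PP^l(X_T=0)\ge\psi-e^{-2\mu B}$. Now $R(l)\ge\E^l[P_T/K]-\beta\E^lT$. Here $P_T/K=1$ if $X_T=0$, and $P_T/K\ge1\wedge(k_1/k)-o(1)$ if $X_T=B$. Let $B\to\infty$ and $k_1\uparrow k_*$. Insufficient numbers exist by Theorem \ref{thm:k} below.
\end{proof}

\subsection{The size of the critical rate}
\begin{lemma}\label{lem:ode}
Let $k,\theta>0$ be such that the zero $u_1$ of $\phi$ is less than $L/\delta$. For $v\in[0,u_1]$ let $z_v$ solve, to the left of $v$,
\begin{equation}\label{ode}
z'=2\phi+2\delta u(1/z-1),\qquad z(v)=\bar z(v):=\Big(1+\frac{\phi(v)}{L-\delta v}\Big)^{-1}.
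\end{equation}
If every $z_v$ exists on $[0,v]$ and these functions have a common positive lower bound, then $k$ is insufficient.
\end{lemma}
\begin{proof}
The function $\bar z$ increases to $\bar z(u_1)=1$. Since $\phi\ge0$ on $[0,u_1]$, each $z_v$ is at most one and nondecreasing. Extend $z_v$ by $\bar z$ on $[v,u_1]$. These functions have a common Lipschitz constant and depend continuously on $v$. Hence $z=\min_vz_v$ is positive, nondecreasing and Lipschitz, and $z\le\bar z$ gives \eqref{B1}.

At any $u\in(0,u_1)$ the minimum is attained by some $v\ge u$. Then $z\le z_v$ with equality at $u$, so $z'(u)$, if it exists, is at least the left derivative of $z_v$. This is \eqref{B2}. On $[u_1,L/\delta]$ we have $\phi\le0$ and take $z=1$.
\end{proof}

\begin{theorem}\label{thm:k}
For all $L>\mu>0$ and $\delta>0$,
\begin{equation}\label{kbounds}
0<k_*\le\min\Big\{\frac{mp}{2L+p},\ me^{-\mu^2/\delta}\Big\}<k_T .
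\end{equation}
As $\delta\to0$ with $\mu$ and $L$ fixed,
\[
k_*\sim\frac{m\mu}{L}\,e^{-1-m/L}\,e^{-\mu^2/\delta},\qquad k_T\sim\frac{\delta}{2\mu}.
\]
\end{theorem}
\begin{proof}
The last inequality in \eqref{kbounds} and the asymptotics of $k_T$ follow from the definition of $k_T$. Put $Y(u)=e^{\delta u^2}(1-z)e^z$. The function $(1-z)e^z$ decreases from one to zero on $[0,1]$, and \eqref{B2} is equivalent to
\begin{equation}\label{Y}
Y'\le-2ze^z\phi\,e^{\delta u^2}.
\end{equation}

\emph{Upper bounds.} Let $k$ be insufficient and $v=(\mu+k)/\delta$. Then \eqref{B1} gives $z(v)\le1-k/m$. On $[0,v]$ we have $\phi>0$, so $1>Y(0)\ge Y(v)\ge e^{\mu^2/\delta}k/m$.

Next, at almost every $u\le v$ with $z(u)\le pu$, inequality \eqref{B2} gives
\[
z'\ge2(\phi-\delta u)+2\delta/p=p+2(1+\theta)(\mu+k-\delta u)\ge p .
\]
Since $z(0)>0$, the function $z(u)-pu$ cannot become negative on $[0,v]$. Hence $1-k/m\ge(\mu+k)/(\mu+p/2)$, that is, $k\le mp/(2L+p)$.

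\emph{Positivity.} Define
\[
I(v)=\frac{\phi(v)e^{\delta v^2}}{L-\delta v}+2\int_0^v\phi(u)e^{\delta u^2}du .
\]
The solutions $z_v$ satisfy \eqref{Y} with equality, and $ze^z\le e$. Thus $(1-z_v)e^{z_v}\le eI(v)$ as long as $z_v$ exists. By Lemma \ref{lem:ode},
\begin{equation}\label{crit}
k\text{ is insufficient if }u_1<L/\delta\text{ and }e\max_{[0,u_1]}I<1 .
\end{equation}
Fix $u_1\in(\mu/\delta,L/\delta)$ and put $k=\theta(\delta u_1-\mu)/(1+\theta)$. Then $\phi=\theta\delta(u_1-u)$, so \eqref{crit} applies for small $\theta$.

\emph{Asymptotics.} Write $\phi=\kappa+\theta(\mu-\delta u)$ with $\kappa=(1+\theta)k$. Let $v=\mu/\delta+t$ with $t$ bounded, and put $t_0=m/(2\mu L)$. The substitution $u=v-\xi$ and dominated convergence give
\begin{equation}\label{laplace}
I(v)=\frac{L}{m\mu}\,e^{\mu^2/\delta+2\mu t}\Big[\kappa\big(1+o(1)\big)+\theta\delta\big(t_0-t+o(1)\big)\Big],
\end{equation}
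where the errors do not depend on $\kappa$ or $\theta$.

If $k$ is insufficient, then \eqref{B1} and \eqref{Y} yield
\[
1>z(v)e^{z(v)}\frac{\phi(v)e^{\delta v^2}}{L-\delta v}+2\int_{\mu/(2\delta)}^vze^z\phi\,e^{\delta u^2}du .
\]
As $Y(\mu/(2\delta))<1$ and $z$ is nondecreasing, $1-z\le e^{-\mu^2/(4\delta)}$ on the range of integration. So the right-hand side is $e$ times an expression of the form \eqref{laplace}, with errors uniform in $k,\theta,z$. For fixed $t<t_0$ the coefficient of $\theta\delta$ is eventually positive. Therefore
\[
k\le\kappa\le(1+o(1))\frac{m\mu}{L}e^{-1-2\mu t-\mu^2/\delta},
\]
and we let $t\uparrow t_0$.

Conversely, take $\theta\delta=2\mu\kappa$, so that $u_1=\mu/\delta+t_0+1/(2L)$. The derivative $I'(v)$ has the sign of
\[
(u_1-v)\Big(2L+\frac{\delta}{L-\delta v}\Big)-1 .
\]
Hence $I$ is maximal on $[0,u_1]$ at a point with $t=t_0+o(1)$. By \eqref{laplace}, condition \eqref{crit} holds for $\kappa=(1-\eta)(m\mu/L)e^{-1-m/L-\mu^2/\delta}$ with any fixed $\eta\in(0,1)$ and small $\delta$. Since $\theta\to0$, we have $k\sim\kappa$.
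\end{proof}

\section{Construction of equilibria}
We now show that \eqref{lower} is sharp. In this section we fix
\[
k_*<k_0<k\wedge k_T,\qquad\text{and put}\qquad K=\frac{k}{\beta},\quad n=\frac{\ln K}{2\mu}.
\]
The management will hold the surplus near $n$ and keep track of promised values of $U$ and $P$. A rare, very large loss makes it revert to the threshold equilibrium for good. This threat is severe: by Lemma \ref{lem:thr} and $q_\beta n\to0$, there is $\gamma>0$ such that for small $\beta$
\begin{equation}\label{gap}
\pi^*(a)\ge k_0/\beta+2\gamma K,\qquad0\le a\le n .
\end{equation}

\subsection{Stages and moves}
A \emph{stage} consists of an open interval in $(0,\infty)$, a starting point in it, a rate $l(\xi)\in\{0,L\}$, and bounded $C^1$, piecewise $C^2$ functions $f,\pi$ on its closure such that
\begin{gather}
\tfrac12f''+(\mu-l)f'=\delta f-l,\qquad\tfrac12\pi''+(\mu-l)\pi'=\beta\pi,\label{stage}\\
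f'-\pi'\ge1\text{ where }l=0,\qquad f'-\pi'\le1\text{ where }l=L.\label{stageIC}
\end{gather}
The rate $l(X)$ is paid until $X$ leaves the interval. The threshold equilibrium is a stage on $(0,\infty)$.

Suppose that stages are run in succession, each starting with the values of $X,f,\pi$ at which the previous one ended. Suppose also that the functions have a common bound, that only finitely many stages occur in finite time, and that $(f,\pi)=(0,K)$ at ruin. Then It\^o's formula shows that $U=f(X)$, $P=\pi(X)$ and $Z+Q=(f'-\pi')(X)$. By Theorem \ref{thm:ver} the resulting control is an equilibrium.

The \emph{state} $(y,u,S)$ stands for $X=n+y$, $U=u$ and $P=k_0/\beta-S$. We first describe changes of state which do not involve $\beta$.

\begin{definition}\label{def:moves}
There are three kinds of \emph{moves} from $(y,u,S)$. The second coordinate must lie in $(0,L/\delta)$ before and after a move.
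\begin{enumerate}
\item A \emph{step} is given by numbers $Z,Q$ and a rate $l$ on an interval $[-\varepsilon_1,\varepsilon_2]$ around zero. Let $f,\chi$ be the $C^1$ solutions of
\[
\tfrac12f''+(\mu-l)f'=\delta f-l,\qquad\tfrac12\chi''+(\mu-l)\chi'=-k_0
\]
with $(f,f',\chi,\chi')(0)=(u,Z,S,Q)$. One of the following must hold on the interval:
\begin{itemize}
\item[-] $l=0$ and $f'+\chi'>1$ (retaining step);
\item[-] $l=L$ and $f'+\chi'<1$ (paying step);
\item[-] $l=L1_{\{\xi\ge0\}}$, $Z+Q=1$ and $(f+\chi)''<0$, including both one-sided limits at zero (mixed step).
\end{itemize}
The two outcomes are $(y+\xi,f(\xi),\chi(\xi))$ for $\xi\in\{-\varepsilon_1,\varepsilon_2\}$.
\item A \emph{descent} by $d>0$ has the outcome $(y-d,u',S-k_0d/m)$, where $L/\delta-u'=(L/\delta-u)e^{qd}$. We require $q(L/\delta-u')+k_0/m<1$.
\item A \emph{climb} by $d>0$ at cost $c$ has the outcome $(y+d,ue^{pd},S+c)$. We require
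\[
c>\Gamma(d):=\Big(1+\frac k\mu\Big)\frac{e^{2\mu d}-1}{2\mu}-\frac{kd}{\mu}.
\]
\end{enumerate}
\end{definition}
Note that $\Gamma(d)>0$ and $\Gamma(d)\sim d$ as $d\to0$.

\begin{lemma}\label{lem:real}
Fix $u$ and a move, and let $(y,S)$ range over a compact set. For a climb let $(y,S,c)$ range over a compact set on which $c>\Gamma(d)\vee e^{-2\mu y}$. For small $\beta$ there is a stage starting in $(y,u,S)$ whose exit states are the outcomes of the move, exactly in $u$ and up to a uniform $o(1)$ in $y$ and $S$. The stage of a climb has one further exit $a$, at which $(f,\pi)=(f^*(a),\pi^*(a))$.
\end{lemma}
\begin{proof}
Write $x_0=n+y$ and $P=k_0/\beta-S$.

For a step, replace $-k_0$ by $\beta\chi-k_0$ in the equation for $\chi$ and keep the initial data. The solution changes by $O(\beta)$ in $C^2$ on each side of zero, so the conditions on $f+\chi$ persist. Take $\pi=k_0/\beta-\chi$ and shift the interval by $x_0$.

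For a descent, pay at rate $L$ on $(x_0-d,\infty)$ and take
\[
f(\xi)=L/\delta-(L/\delta-u)e^{-q(\xi-x_0)},\qquad\pi(\xi)=Pe^{-q_\beta(\xi-x_0)} .
\]
Since $q_\beta P\to k_0/m$, both \eqref{stageIC} and the assertion on the exit state follow.

For a climb, put $u'=ue^{pd}$ and $P'=P-c$. Solve \eqref{stage} with $l=0$ on $[a,b]$, with values $(f^*(a),\pi^*(a))$ at $a$ and $(u',P')$ at $b$. Then $0\le f\le L/\delta$ and $0\le\pi\le K$. Integrating $(e^{2\mu\xi}\pi')'=2\beta\pi e^{2\mu\xi}$ gives
\begin{equation}\label{slope}
-\pi'(b)e^{2\mu(b-\xi)}\le-\pi'(\xi)\le\Big(\frac k\mu-\pi'(b)\Big)e^{2\mu(b-\xi)}-\frac k\mu .
\end{equation}
Likewise $0\le f'(\xi)-f'(a)e^{-2\mu(\xi-a)}\le L/\mu$. If $b-a\ge1$, integration of the upper bound over $[a,a+1]$ gives $f'(a)\ge-C$, with $C$ depending only on $\mu,L,\delta$. Hence \eqref{stageIC} holds as soon as
\begin{equation}\label{top}
-\pi'(b)\ge1+Ce^{-2\mu(b-a)} .
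\end{equation}

We look for $a,b$ with $f(x_0)=u$ and $\pi(x_0)=P$ in the rectangle
\[
0\le a\le x_0-n/2,\qquad|b-x_0-d|\le K^{-1/4}.
\]
Starting from $x_0$, the mean exit time from $(a,b)$ is at most $(b-x_0)/\mu$, and the probability $\omega$ of exit at $a$ satisfies
\[
e^{-2\mu(x_0-a)}\big(1-e^{-2\mu(b-x_0)}\big)\le\omega\le e^{-2\mu(x_0-a)}\le K^{-1/2}.
\]
Thus $f(x_0)=u'e^{-p(b-x_0)}+O(K^{-1/2})$, and $f(x_0)-u$ has opposite signs on the two sides where $b$ is extreme. On the side $a=0$ we have $\pi(x_0)\le P'+K\omega\le P'+e^{-2\mu y}<P$. On the side $a=x_0-n/2$, \eqref{gap} gives
\[
\pi(x_0)-P'\ge\gamma K\omega-k(b-x_0)/\mu\to\infty .
\]
By the Poincar\'e--Miranda theorem, two continuous functions with these sign changes have a common zero in the rectangle.

For this pair $(a,b)$, integrate the upper bound in \eqref{slope} over $[x_0,b]$. The left-hand side gives $c$. Since $c>\Gamma(d)$ and $b-x_0\to d$, we find that $-\pi'(b)-1$ is bounded below by a positive constant. As $b-a\to\infty$, \eqref{top} follows.
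\end{proof}

\subsection{Loops}
Put $u_0=\mu/\delta$. A \emph{loop} is a finite tree of moves which starts with $u=u_0$ and has $u=u_0$ at every leaf. The increments $\Delta y,\Delta S$ along a branch do not depend on the initial $y,S$. A loop \emph{covers} the number $s$ if $\Delta S<s\,\Delta y$ at every leaf.

\begin{lemma}\label{lem:loops}
Every $s\in[0,2]$ is covered by a loop all of whose branches end with a climb. For $s=0$ we can arrange $\Delta y<0$ at every leaf, and for $s=2$ we can arrange $\Delta y>0$.
\end{lemma}
\begin{proof}
\emph{Transfers.} Consider a step with $l=L$ on $[-\varepsilon,\varepsilon]$ for which $f(-\varepsilon)=f(\varepsilon)$ and $\chi(-\varepsilon)=\chi(\varepsilon)$. Then $f'$ and $\chi'$ are $O(\varepsilon)$, uniformly in $f(\varepsilon)\in(0,L/\delta)$. So it is a paying step for all $\varepsilon$ below a fixed bound. It multiplies $L/\delta-u$ by a factor which increases continuously from one with $\varepsilon$. Consequently, for $0<u'<u\le\bar u<L/\delta$, finitely many such steps lead from $u$ to $u'$ on every branch, with $|\Delta y|$ and $|\Delta S|$ bounded in terms of $\bar u$ alone. We call this a transfer. To raise $u$, a single climb suffices.

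Appending a very small transfer and a climb back to $u_0$ changes the increments of a loop arbitrarily little. We may therefore ignore the requirement on the last move. There are four cases; note that $k_0<k_T<m$.

\emph{Case $s<k_0/m$.} Fix $u'\in(u_0,L/\delta)$ with $q(L/\delta-u')+k_0/m<1$. Climb to $L/\delta-(L/\delta-u')e^{-qD}$, descend by $D$, and transfer to $u_0$. The increments of the first and last parts can be bounded independently of $D$. For large $D$ we get $\Delta y<0$ and $\Delta S-s\Delta y\le C-(k_0/m-s)D<0$.

\emph{Case $s>1$.} Choose $d$ and $c$ with $\Gamma(d)<c<sd$. Transfer to $u_0e^{-pjd}$ and climb $j$ times by $d$ at cost $c$. For large $j$ we get $\Delta y>0$ and $\Delta S-s\Delta y\le C-j(sd-c)<0$.

\emph{Case $s=1$.} Take $l=L1_{\{\xi\ge0\}}$, a small $Z>0$ and $Q=1-Z$. As $\delta u_0=\mu$,
\[
f''(0-)=2\mu(1-Z),\qquad f''(0+)=-2m(1-Z),\qquad(f+\chi)''(0\pm)=-2k_0 .
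\]
Hence $f$ returns to $u_0$ at points $-\varepsilon_1<0<\varepsilon_2$ of order $Z$. This defines a mixed step which is itself a loop. Strict concavity of $f+\chi$ gives $\Delta S<\Delta y$ at both ends.

\emph{Case $k_0/m\le s<1$.} Here we use $k_0>k_*$. Put $\theta=s/(1-s)$ and fix $k_*<k_1<k_2<k_0$. For $k_1$ the zero of $\phi$ is $(\mu+k_1/s)/\delta<L/\delta$. Since $k_1$ is not insufficient, Lemma \ref{lem:ode} provides points $0\le u'<v$ for which $z_v(u')$ is arbitrarily small. The distance $v-u'$ stays above a positive constant, because $z_v(v)\ge\bar z(0)$ and $z_v'$ is uniformly bounded while $z_v\ge\bar z(0)/2$.

Let $z$ solve the differential equation in \eqref{ode} with $k_2$ in place of $k_1$ and with $z(v)=z_v(v)$. Subtracting the two equations gives $z_v(u)-z(u)\ge2(k_2-k_1)(v-u)$ for $u\le v$, as long as both exist. For a suitable $v$, therefore, $z$ tends to zero at a point $u_->u'\ge0$. Define $g$ and $\mathcal H$ from this $z$ as in \eqref{H}. Since $g'(u)\to\infty$ as $u\downarrow u_-$, we can choose $\underline u\in(u_-,v)$ so that
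\begin{equation}\label{strict}
s+p\underline u\,g'(\underline u)>1,\qquad\mathcal H_{k_0}(u,0,z(u))=k_0-k_2>0,\qquad\mathcal H_{k_0}(v,L,0)=k_0-k_1>0 .
\end{equation}
The function $g$ is smooth near $[\underline u,v]$. Fix a small $\eta>0$ and then a small $\varepsilon>0$, and move as follows:
\begin{itemize}
\item[-] if $u\le\underline u$, climb by $\varepsilon$ at cost $(1+\eta)\varepsilon$;
\item[-] if $\underline u<u<v$, take a retaining step with $Z=(1+\eta)z(u)$;
\item[-] if $u\ge v$, take a paying step with $Z=0$.
\end{itemize}
Both steps use the interval $[-\varepsilon,\varepsilon]$ and $Q=s+g'(u)Z$. They are admissible by \eqref{nu}. The climb raises $u$, and the paying step lowers it since $f''(0)=2(\delta u-L)<0$. So if $u$ starts in $[\underline u,v]$, it stays within $O(\varepsilon)$ of this interval.

Consider $\Phi=S-sy-g(u)$. By Taylor's formula, a step changes $\Phi$ by $-\mathcal H_{k_0}(u,l,Z)\varepsilon^2+O(\varepsilon^3)$ at both outcomes. The climb changes it by $(1+\eta-s-pu\,g'(u))\varepsilon+O(\varepsilon^2)$. By \eqref{strict}, each move lowers $\Phi$ by at least a fixed positive amount. Now go from $u_0$ to $v$, make $j$ of these moves, and return to $u_0$. The first and last parts are transfers or climbs with increments bounded independently of $j$. For large $j$ this loop covers $s$.
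\end{proof}

\subsection{The equilibrium}
\begin{theorem}\label{thm:con}
Let $k_*<k_0<k\wedge k_T$, $K=k/\beta$ and $a_0\in[0,x)$. For small $\beta$ there is an equilibrium $l$ with values in $\{0,L\}$ such that, as $\beta\to0$,
\begin{align*}
R(l)&\le e^{-2\mu(x-a_0)}+\big(1-e^{-2\mu(x-a_0)}\big)\frac{k_0}{k}+o(1),\\
U_0&\ge e^{-(2\mu+p)(x-a_0)}f^*(a_0)-o(1).
\end{align*}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:loops} and compactness, there are finitely many loops and $\eta>0$ such that each $s\in[0,2]$ is assigned one of them with $\Delta S\le s\Delta y-2\eta$ at every leaf. To $s=0$ and $s=2$ we assign the loops with $\Delta y<0$ and $\Delta y>0$. Let $M$ exceed $|\Delta y|$ at all nodes of these loops.

Choose $y_0$ with $2\mu\gamma e^{-2\mu y_0}\ge2+k/\mu$. Choose $y_1>y_0$ so large that $e^{-2\mu(y_1-2M)}$ is below the cost of every climb in the loops. For $y_2$ large enough there is a $C^2$ function $F$ with
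\[
0\le F'\le2,\qquad|F''|\le2\eta/M^2,\qquad F'=2\text{ on }(-\infty,y_1],\qquad F'=0\text{ on }[y_2,\infty).
\]
None of these choices depends on $\beta$. Let
\[
\mathcal S=\{(y,u_0,S):\ y_1-M\le y\le y_2+M,\ |S-F(y)|\le\eta\}.
\]

\emph{Returning to $\mathcal S$.} From a state in $\mathcal S$ use the loop assigned to $s=F'(y)$. At every leaf,
\[
S+\Delta S\le F(y)+F'(y)\Delta y-\eta\le F(y+\Delta y).
\]
Raise the cost of the last climb, by a bounded amount, so that the final value of $S$ equals $F(y+\Delta y)$. The point $y+\Delta y$ lies in a fixed compact subset of $(y_1-M,y_2+M)$, because the loop moves upwards if $y\le y_1$ and downwards if $y\ge y_2$.

Replace the moves by the stages of Lemma \ref{lem:real}. A loop has a bounded number of moves, so the total error is uniformly $o(1)$. For small $\beta$, every branch therefore either ends in $\mathcal S$ or leaves through the lower exit of a climb. In the first case we repeat the procedure. In the second we continue with the threshold equilibrium.

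\emph{Reaching $\mathcal S$.} Put $d=y_1-y_0$ and fix $c>\Gamma(d)\vee e^{-2\mu y_0}$. The stage of a climb leads from $(y_0,u_0e^{-pd},F(y_1)-c)$ into $\mathcal S$. We precede it by a stage with $l=0$ on $(a_0,b)$, where $b=n+y_0$, starting at $x$. Its boundary values are those of this state at $b$ and those of the threshold equilibrium at $a_0$. By \eqref{gap} and \eqref{slope},
\[
\gamma K\le\pi(a_0)-\pi(b)\le\Big(\frac k\mu-\pi'(b)\Big)\frac{Ke^{2\mu y_0}}{2\mu}.
\]
So $-\pi'(b)\ge2$, and \eqref{top} holds for small $\beta$.

\emph{Verification.} The stages form a countable tree and define a progressively measurable control. For fixed $\beta$ their functions have a common bound. Every completed loop contains a climb, during which $X$ rises by at least a fixed amount. A continuous path thus passes through finitely many stages in finite time. Ruin occurs only with the values $(f^*(0),\pi^*(0))=(0,K)$. Hence the control is an equilibrium.

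Finally, $KR(l)=\pi(x)$ and $U_0=f(x)$ for the functions of the first stage. Let $T$ be its exit time. Since $b\to\infty$, we have $\PP^l(X_T=a_0)\to e^{-2\mu(x-a_0)}$ and $\E^l[e^{-\delta T};X_T=a_0]\to e^{-(2\mu+p)(x-a_0)}$. Together with $\pi(a_0)\le K$ and $\pi(b)/K\to k_0/k$, this gives both estimates.
\end{proof}

\section{Meeting the constraint}
\subsection{Determining the least penalty}
Fix $\alpha\in(\psi,1)$ and put $\rho=(\alpha-\psi)/(1-\psi)$. Let $K_*(\beta)$ be the infimum of the penalties for which some equilibrium with memory satisfies \eqref{constraint}. Let $K_T(\beta)$ be the corresponding infimum for the threshold equilibrium.

\begin{theorem}\label{thm:main}
Let $L>\mu>0$, $\delta>0$ and $x>0$. For every $k>0$ and $K=k/\beta$,
\[
\lim_{\beta\to0}\ \inf\{R(l):l\text{ is an equilibrium with memory}\}=\psi+(1-\psi)\Big(1\wedge\frac{k_*}{k}\Big).
\]
For every $\alpha\in(\psi,1)$,
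\[
\lim_{\beta\to0}\beta K_*(\beta)=\frac{k_*}{\rho}<\frac{k_T}{\rho}=\lim_{\beta\to0}\beta K_T(\beta).
\]
\end{theorem}
\begin{proof}
The lower bound in the first assertion is \eqref{lower}. The upper bound is trivial for $k\le k_*$. For $k>k_*$ apply Theorem \ref{thm:con} with $a_0=0$ and let $k_0\downarrow k_*$, which is possible since $k_*<k_T$.

If $k>k_*/\rho$, the limit just found is below $\alpha$. Thus $\limsup\beta K_*\le k_*/\rho$. If \eqref{constraint} could be met along a sequence with $\beta K\to k<k_*/\rho$, then \eqref{lower} would give $\liminf R(l)>\alpha$, a contradiction. The same argument with Lemma \ref{lem:thr} applies to $K_T$.
\end{proof}

\subsection{Comparison of the dividends}
The smaller penalty need not come at the expense of the shareholders. By Theorem \ref{thm:k}, the range of $k$ in the next result is nonempty when $\delta$ is small and $\mu,L,x,\alpha$ are fixed.

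\begin{proposition}
Let $k_*/\rho<k<k_T$ and $K=k/\beta$. For small $\beta$ there are equilibria satisfying \eqref{constraint} whose dividend values $U_0$ stay bounded away from zero. For threshold controls satisfying \eqref{constraint}, the dividend value tends to zero as $\beta\to0$.
\end{proposition}
\begin{proof}
Apply Theorem \ref{thm:con} with $k_*<k_0<\rho k$ and a small $a_0>0$. Then \eqref{constraint} holds for small $\beta$. By Lemma \ref{lem:thr} the threshold $b^*$ is bounded, so $f^*(a_0)$ is bounded away from zero. On the other hand, \eqref{wbb} shows that $w(x,b)\le\alpha$ forces $b\to\infty$. The dividend value of such a threshold is at most $(L/\delta)e^{-p(b-x)}$.
\end{proof}

\subsection{The undiscounted penalty}
For $\beta=0$, the failure observed by \citet{ST} extends to all equilibria with memory, also in the boundary case $L=\mu$.

\begin{proposition}
Let $\beta=0$, $L\ge\mu>0$ and $K\ge0$. In every equilibrium ruin is certain, and the control maximizes the expected discounted dividends without any constraint.
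\end{proposition}
\begin{proof}
Let $\hat l$ be an equilibrium. By Lemma \ref{lem:budget}, $D=\int_0^\tau(L-\hat l_t)\,dt$ is finite almost surely. Before ruin $X_t\le x+W_t+D$, so $\tau<\infty$ almost surely. Hence $P\equiv K$ and $Q=0$. By \eqref{IC} and \eqref{gain}, $J_0(l_h)\le J_0(\hat l)$ for every $l$ and $h$. The expected penalty of $l_h$ is at most $K$, so its dividend value is at most that of $\hat l$. Let $h\to\infty$.
\end{proof}

\section{Numerical illustration}
We take $\mu=2$, $\sigma=1$, $\delta=0.1$ and $L=4$, one of the parameter sets of \citet{ST}. Then $p=q=\sqrt{4.2}-2$ and $k_T\approx0.0244$, whereas \eqref{kbounds} gives $k_*\le2e^{-40}<8.5\cdot10^{-18}$. For every $x>0$ and $\alpha\in(\psi,1)$, Theorem \ref{thm:main} yields
\[
\lim_{\beta\to0}\frac{K_T(\beta)}{K_*(\beta)}>2.8\cdot10^{15}.
\]
This is a statement about the limit. The construction needs $k/\beta$ to be large, and we claim no such gain for moderate $\beta$.

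\section{Conclusion}
For a Brownian surplus with $L>\mu>0$, we have found the exact asymptotics, as $\beta\to0$, of the least penalty that enforces the ruin constraint in an equilibrium depending on the past surplus. No such equilibrium avoids the order $1/\beta$, and none prevents ruin at $\beta=0$. These limitations of the threshold equilibrium are therefore not caused by the Markov property. Its constant $k_T$, however, is never optimal. The best constant is $k_*$, which is exponentially smaller when dividends are discounted slowly.

\end{document}
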